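\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Egs}{E_{\mathrm{GS}}}
\newcommand{\Eloc}{E_{\mathrm{loc}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{The Stability Threshold of Momentum in Stochastic Reconfiguration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPRING is a stochastic reconfiguration (SR) method for variational Monte Carlo that reuses its previous direction with a weight $\mu$. In practice it is unstable at $\mu=1$, and sometimes for $\mu<1$. The divergence mechanism proved so far is a drift along parameter directions that leave the wavefunction unchanged. We prove that sampling destabilizes the energy itself, and we locate the threshold. Our first result is a necessary condition for stability of the expected energy at any exactly representable gapped ground state, with no distributional assumption on the ansatz. For $\mu=1$ it limits the step-size to $2N_s/(\gamma(d-N_s))$, where $N_s$ is the sample size, $\gamma$ the gap and $d>N_s$ the rank of the SR matrix. This holds for every regularization if the tangent space is invariant under the Hamiltonian. Up to a factor of two, it holds for general ans\"atze under a sample-size condition that does not involve $d$. For Gaussian wavefunctions and large samples we find the exact stability boundary for all $0\le\mu\le1$, with exponential convergence on one side and almost sure exponential divergence on the other. We deduce the largest momentum that is safe for all spectra in this model, and we show that the adaptive method PRIME-SR can diverge where the method without momentum converges.
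\end{abstract}

\section{Introduction}

The ground-state energy of a quantum system with Hamiltonian $\HH$ is the minimum of a Rayleigh quotient,
\[
\Egs=\inf_{\psi\ne0}\frac{\langle\psi|\HH|\psi\rangle}{\langle\psi|\psi\rangle}.
\]
Variational Monte Carlo (VMC) minimizes this quotient over a family $\psi_\theta$, $\theta\in\R^{N_p}$, and estimates all integrals by sampling. With neural network wavefunctions \cite{CT,Pfau}, the number $N_p$ of parameters is usually far larger than the number $N_s$ of samples drawn at each iteration.

The standard optimizer is stochastic reconfiguration (SR) \cite{Sorella}, which follows imaginary-time evolution. Its variant MinSR \cite{CH,Rende} is affordable when $N_p\gg N_s$. The SPRING method of Goldshlager, Abrahamsen and Lin \cite{GAL} improves on MinSR by treating successive batches as steps of one randomized Kaczmarz iteration. This derivation gives the previous direction the weight $\mu=1$. Its authors found that choice unstable, reported that they had no explanation, and introduced a decay factor $\mu<1$.

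Wang and Liu \cite{WL} took up the problem. For $\mu<1$ and a step-size $\eta\le2\lambda(1-\mu)/C_g$, where $\lambda$ is the regularization and $C_g$ a Lipschitz constant of the gradient, they proved convergence up to a sampling error. For $\mu=1$ they constructed examples in which $\theta_k$ drifts to infinity in the kernel of the SR matrix. They also proposed the adaptive method PRIME-SR, and asked why instability is seen even for $\mu<1$. In their examples the drift changes neither the wavefunction nor the energy, and the standard initialization does not start it in exact arithmetic. It therefore remains to explain why the \emph{energy} becomes unstable, and for which values of $\mu$, $\eta$ and $N_s$.

Among other works on SR, Goldshlager, Hu and Lin \cite{GHL} analyze the method without momentum under squared volume sampling and relate SPRING to accelerated sketch-and-project. Hur \cite{Hur} studies a single SR step as a ridge regression. For stochastic gradient descent, mean-square stability is treated in \cite{WME,MM} and almost sure stability in \cite{CE}. Thresholds for unpreconditioned momentum methods on random least-squares models are derived in \cite{PaqPaq,EP,Morwani,WangWu}. Our Gaussian calculation uses the same balance between mean dynamics and multiplicative noise as those works. In SPRING, however, one batch enters the gradient, the preconditioner and the damping. Our general bound is closer in spirit to limits on stabilization over fading channels \cite{Elia}, and to the use of rank--moment inequalities in an adapted metric by K.~Liu \cite{Liu}.

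\medskip
\noindent\textbf{Contributions.} We study SPRING with its standard initialization, a constant step-size and independent samples from $|\psi_\theta|^2$.
\begin{enumerate}
\item[(1)] \textbf{A distribution-free instability theorem.} We prove a necessary condition for stability at an exact ground state (Theorem~\ref{th:general}). At $\mu=1$, under either of the first two hypotheses of Theorem~\ref{th:physical}, it forces $\eta\gamma=\cO(N_s/d)$ when the rank $d$ of the SR matrix is much larger than $N_s$. Every nonzero eigenvalue counts, however small. Undamped SPRING thus fails in the regime of many parameters and few samples for which it was designed.
\item[(2)] \textbf{The exact threshold for $0\le\mu\le1$.} For Gaussian wavefunctions of the type used in \cite{WL} and a harmonic Hamiltonian, one explicit number separates exponential convergence from almost sure divergence of the energy (Theorem~\ref{th:threshold}). Divergence occurs for $\mu<1$ as well, with an invertible SR matrix and a convergent full-batch iteration. This model also shows that the constant in the general bound is sharp.
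\item[(3)] \textbf{Consequences for momentum control.} In this model, $\eta h_{\max}=2(1-\mu)$ is the boundary of the region that is safe for all spectra, where $h_{\max}$ is the largest oscillator frequency (Theorem~\ref{th:safe}). PRIME-SR can diverge almost surely where MinSR converges (Theorem~\ref{th:prime}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:background} recalls VMC and SPRING. Section~\ref{sec:theory} contains the stability analysis, Section~\ref{sec:control} applies it to the choice of momentum, and Section~\ref{sec:conclusion} discusses its scope. The longer proofs are in the appendices.

\medskip
\noindent\textbf{Notations.} We write $m:=N_s-1\ge1$. The Euclidean, spectral and $L^2$ norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For $S\succ0$ we put $\|v\|_S^2=v^\top Sv$ and use the same symbol for the induced operator norm. The positive and negative parts of the logarithm are $\log_+$ and $\log_-$.

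\section{Background and Preliminaries}\label{sec:background}

\subsection{Variational Monte Carlo}

Wavefunctions are real. The configuration space may be discrete or continuous, and $\HH$ is self-adjoint on a fixed symmetry sector of $L^2$. Let
\[
\pi_\theta=\frac{\psi_\theta^2}{\|\psi_\theta\|^2},\qquad
\Eloc(\theta;x)=\frac{(\HH\psi_\theta)(x)}{\psi_\theta(x)},\qquad
L(\theta)=\E_{\pi_\theta}[\Eloc(\theta;\cdot)].
\]
Then $L(\theta)\ge\Egs$. The centered logarithmic derivative and the SR matrix are
\[
O(\theta;x)=\nabla_\theta\log|\psi_\theta(x)|-\E_{\pi_\theta}[\nabla_\theta\log|\psi_\theta|],\qquad
S(\theta)=\E_{\pi_\theta}[OO^\top].
\]

\subsection{Stochastic Reconfiguration and SPRING}

At iteration $k$ we draw $N_s$ independent configurations from $\pi_{\theta_k}$. The \emph{batch array} of a function consists of its $N_s$ sampled values, centered by their average and divided by $\sqrt m$. Let $O_k\in\R^{N_p\times N_s}$ and $\bar E_k\in\R^{N_s}$ be the batch arrays of $O$ and $\Eloc$, and let $S_k=O_kO_k^\top$. Centering gives $\rank O_k\le m$. For $\lambda>0$, $\eta>0$ and $0\le\mu\le1$, the iteration is
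\begin{equation}\label{eq:spring}
\Delta_k=(\lambda I+S_k)^{-1}\bigl(\lambda\mu\Delta_{k-1}-O_k\bar E_k\bigr),\qquad
\theta_{k+1}=\theta_k+\eta\Delta_k,\qquad \Delta_{-1}=0.
\end{equation}
MinSR is the case $\mu=0$. The \emph{full-batch} iteration replaces $S_k$ and $O_k\bar E_k$ by their expectations. The optional \emph{norm constraint} replaces $\eta$ by $\min\{\eta,c_0/\|\Delta_k\|\}$ for a fixed $c_0>0$. It is not used unless we say so.

\section{Stability Analysis of SPRING}\label{sec:theory}

We first derive a necessary condition for stability that applies to general wavefunctions. We then treat a model in which the whole stability region can be computed.

\subsection{Instability for General Wavefunctions}

We consider the case most favorable to the algorithm, in which the ansatz contains the ground state. There the local energy is constant and the gradient estimator has zero variance.

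\begin{assumption}\label{as:exact}
There is a parameter $\theta_*$ with the following properties.
\begin{enumerate}
\item[(1)] $\psi_*:=\psi_{\theta_*}$ is a normalized ground state, $\psi_*\ne0$ almost everywhere, and $\HH-\Egs\ge\gamma>0$ on the orthogonal complement of $\psi_*$.
\item[(2)] The maps $\theta\mapsto\psi_\theta$ and $\theta\mapsto\HH\psi_\theta$ into $L^2$ are differentiable at $\theta_*$. At almost every configuration, their values are $C^1$ functions of $\theta$ near $\theta_*$.
\end{enumerate}
\end{assumption}

Nodes are allowed, and no fourth moments are required. From now on $O$ and $S$ are evaluated at $\theta_*$. The functions $\phi_v=\psi_*O^\top v$ form the \emph{tangent space} $\mathcal T$, of dimension $d:=\rank S$. Let $Q(x)=\nabla_\theta\Eloc(\theta_*;x)$. Since $\HH$ is closed,
\[
\psi_*Q^\top v=(\HH-\Egs)\phi_v .
\]
Hence $O$ and $Q$ are centered and square integrable, and they take values in the range of $S$. We identify this range isometrically with $\R^d$. The matrix $H=\E[OQ^\top]$ satisfies $u^\top Hv=\langle\phi_u|\HH-\Egs|\phi_v\rangle$, and
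\begin{equation}\label{eq:hessian}
L(\theta_*+v)-\Egs=v^\top Hv+o(\|v\|^2),\qquad v\in\R^{N_p}.
\end{equation}
On $\R^d$, the eigenvalues $h_1,\dots,h_d\ge\gamma$ of $A:=S^{-1}H$ are the Ritz excitation energies in $\mathcal T$. Their harmonic mean is $\bar h:=d/\tr A^{-1}\ge\gamma$.

We measure stability by the amplification of a small energy error:
\[
\mathcal A_k:=\sup_{0\ne v\in\R^d}\ \liminf_{\varepsilon\to0}\ \frac{\E[L(\theta_k)]-\Egs}{L(\theta_0)-\Egs},\qquad\theta_0=\theta_*+\varepsilon v .
\]
We call $\theta_*$ \emph{unstable} if $\limsup_k\mathcal A_k^{1/k}>1$. In that case no estimate $\E[L(\theta_k)]-\Egs\le C\|\theta_0-\theta_*\|^2$ can hold near $\theta_*$ uniformly in $k$.

For independent batches from $\pi_{\theta_*}$, let $Q_k$ be the batch array of $Q$ and put
\[
P_k=(\lambda I+S_k)^{-1}S_k,\qquad G_k=(\lambda I+S_k)^{-1}O_kQ_k^\top .
\]
These matrices are square integrable, because $\|(\lambda I+S_k)^{-1}O_k\|\le1/(2\sqrt\lambda)$. Their means are denoted by $\bar P$ and $\bar G$. Note that $\bar P\succ0$ on $\R^d$. The linearization of \eqref{eq:spring} is
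\begin{equation}\label{eq:linear}
w_k=\mu(I-P_k)w_{k-1}-G_kv_k,\qquad v_{k+1}=v_k+\eta w_k,\qquad w_{-1}=0 .
\end{equation}

\begin{lemma}\label{lem:fatou}
Under Assumption~\ref{as:exact}, $\E[v_k^\top Hv_k]\le\mathcal A_k\,v_0^\top Hv_0$ for every nonzero $v_0\in\R^d$. This also holds with the norm constraint.
\end{lemma}

\begin{proof}
Let $\theta_0=\theta_*+\varepsilon v_0$ and fix the configurations $x_{j,i}$ of the first $k$ batches. For almost every such choice, $O_j$ is continuous in $\theta$ at $\theta_*$, while $\bar E_j$ vanishes there and has derivative $Q_j^\top$. By induction, $(\theta_j-\theta_*)/\varepsilon\to v_j$ and $\Delta_j/\varepsilon\to w_j$, and the norm constraint is inactive for small $\varepsilon$. The joint density $\prod_{j,i}\pi_{\theta_j}(x_{j,i})$ converges to $\prod_{j,i}\pi_{\theta_*}(x_{j,i})$. Since $L\ge\Egs$, the claim follows from \eqref{eq:hessian} and Fatou's lemma.
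\end{proof}

Let $D_\mu=(1-\mu)I+\mu\bar P$. If $v_k$ is frozen at $v$, the mean of $w_k$ converges to $-D_\mu^{-1}\bar Gv$. Thus, for invertible $\bar G$,
\[
\tau_\mu:=\frac1d\tr\bigl(\bar G^{-1}D_\mu\bigr)
\]
is the average relaxation time of the flow $\dot v=-D_\mu^{-1}\bar Gv$. Our first theorem says that a stable iteration cannot follow this flow with a step larger than about $2N_s\tau_\mu/d$.

\begin{theorem}\label{th:general}
Under Assumption~\ref{as:exact}, suppose that $\bar G$ is invertible and
\[
\eta\,(d-m)>2m\,\tau_\mu .
\]
Then $\theta_*$ is unstable, with or without the norm constraint. If $\bar P$ and $\bar G$ are block lower triangular in a common basis, the same statement holds with their leading $d'\times d'$ blocks in place of $\bar P,\bar G$ and with $d'$ in place of $d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

For $\mu<1$, weakly sampled directions relax slowly. They make $\tau_\mu$ large and the restriction mild. At $\mu=1$ the sampling rates cancel from $\bar G^{-1}\bar P$, and this protection is lost. To make the cancellation precise, let $\Pi$ be the orthogonal projector onto $\mathcal T$, and let $\chi$ be the least number such that
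\[
\|(I-\Pi)(\HH-\Egs)\phi\|\le\chi\,\|\Pi(\HH-\Egs)\phi\|\qquad\text{for all }\phi\in\mathcal T .
\]
It is finite, and $\chi=0$ means that $\mathcal T$ is invariant under $\HH$.

\begin{theorem}\label{th:physical}
Under Assumption~\ref{as:exact}, $\theta_*$ is unstable in each of the following cases.
\begin{enumerate}
\item[(1)] $\mu=1$, $\chi=0$, and $\eta\bar h\,(d-m)>2m$.
\item[(2)] $\mu=1$, $(1+2\chi)\|O(x)\|^2\le\lambda m$ almost everywhere, and $\eta\bar h\,(d-m)>4m$.
\item[(3)] $0\le\mu\le1$, $\chi=0$, $\bar P$ commutes with $A$, and $\eta\gamma\,(d_\mu-m)>4m$. Here $d_\mu$ is the number of eigenvalues of $\bar P$ that are at least $1-\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:physical}.
\end{proof}

Case (1) is independent of $\lambda$ and of the nonzero eigenvalues of $S$. It covers every ansatz for $N$ spins whose tangent space is all of $\psi_*^\perp$. For such an ansatz and $N_s<2^N$, stability at $\mu=1$ requires
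\[
\eta\le\frac{2(N_s-1)}{\gamma\,(2^N-N_s)} .
\]
Case (2) needs no invariance, and its condition on the sample size involves neither $d$ nor the small eigenvalues of $S$.

\begin{remark}\label{rem:full}
The instability is caused by sampling. The linearized full-batch iteration satisfies $\lambda(w_k-\mu w_{k-1})+Sw_k+Hv_k=0$. Multiplying by $2w_k^\top$ shows that $v_k^\top Hv_k/\eta+\lambda\mu\|w_{k-1}\|^2$ decreases at step $k$ by at least $w_k^\top(2S-\eta H)w_k$. If $\eta\max_ih_i<2$, then $w_k\to0$ and hence $v_k\to0$, for every $\mu\in[0,1]$.
\end{remark}

\subsection{The Exact Threshold for Gaussian Wavefunctions}

Theorem~\ref{th:general} concerns an expectation, which could in principle be dominated by rare runs. We now exhibit a model in which almost every run diverges. On $\R^d$, let
\begin{equation}\label{eq:model}
\HH=\frac12\sum_{i=1}^d\bigl(-\partial_{x_i}^2+h_i^2x_i^2\bigr),\qquad
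\psi_\theta(x)\propto\exp\Bigl(-\frac12\sum_{i=1}^dh_i\bigl(x_i-\sqrt{2s_i/h_i}\,\theta_i\bigr)^2\Bigr),
\end{equation}
where $h_i,s_i>0$ are arbitrary. Direct differentiation shows that, for every $\theta$, the vector $O$ has law $\mathcal N(0,S)$ with $S=\diag(s_i)$, and that
\[
\Eloc-L(\theta)=O^\top A\theta,\qquad L(\theta)-\Egs=\sum_is_ih_i\theta_i^2,\qquad A=\diag(h_i).
\]
Consequently \eqref{eq:spring} is exactly linear:
\begin{equation}\label{eq:osc}
r_k=\mu\Delta_{k-1}+A\theta_k,\qquad\Delta_k=\mu\Delta_{k-1}-P_kr_k,\qquad\theta_{k+1}=\theta_k+\eta\Delta_k .
\end{equation}
Let $\mathcal E_k=L(\theta_k)-\Egs$. We say that the iteration \emph{converges exponentially} if, for every $\theta_0$, $\mathcal E_k$ decays exponentially both in expectation and almost surely. We say that it \emph{diverges exponentially} if, for every $\theta_0\ne0$,
\[
\liminf_{k\to\infty}\frac1k\log(\mathcal E_k+\mathcal E_{k+1})>0\qquad\text{almost surely.}
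\]

Define the effective regularization $\kappa\ge\lambda$ as the unique positive solution of
\[
\frac\lambda\kappa+\frac1m\sum_{i=1}^d\frac{s_i}{s_i+\kappa}=1 .
\]
Put $p_i=s_i/(s_i+\kappa)$, $a_i=\eta h_i$, $b_i=\mu(1-p_i)$, and
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac1m\sum_{i=1}^d\frac1{1-b_i^2}\left[p_i^2+\frac{(1+\mu)^2a_ip_i(1-p_i)^2}{2+2b_i-a_ip_i}\right].
\end{equation}

\begin{theorem}\label{th:threshold}
For every $K\ge1$ and $\epsilon\in(0,1]$ there is $m_0=m_0(K,\epsilon)$ with the following property. Consider \eqref{eq:model} with any $d\ge1$ and $0\le\mu\le1$, and suppose that
\[
m\ge m_0,\qquad\eta\max_ih_i\le1,\qquad\|S\|\le K\lambda,\qquad\tr S\le K\lambda m .
\]
\begin{enumerate}
\item[(1)] If $\Lambda\le1-\epsilon$, then SPRING converges exponentially.
\item[(2)] If $\Lambda\ge1+\epsilon$, then SPRING diverges exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
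See Appendix~\ref{app:threshold}.
\end{proof}

No lower bound on the $s_i$ or on $1-\mu$ is needed. The functions $(1-b_i^2)^{-1}$ and $(1+\mu)/(2+2b_i-a_ip_i)$ increase with $\mu$, and so does $\Lambda$. Hence the equation $\Lambda=1$ defines a single critical momentum whenever it has a solution in $[0,1]$.

The boundary is simplest when $\delta:=m^{-1}\tr[S(S+\lambda I)^{-1}]$ is small. We have $\sum_ip_i\le\delta m$, $\kappa=\lambda(1+\cO(\delta))$ and $p_i/(1-b_i)=s_i/(s_i+(1-\mu)\kappa)$. Substituting in \eqref{eq:Lambda} gives
\begin{equation}\label{eq:simple}
\Lambda=\bigl(1+\cO(\delta)\bigr)\,\frac{\eta}{2m}\tr\Bigl[H\bigl(S+(1-\mu)\lambda I\bigr)^{-1}\Bigr]+\cO(\delta).
\end{equation}
Thus momentum lowers the regularization from $\lambda$ to $(1-\mu)\lambda$. Each direction above this level uses about $\eta h_i/2$ samples, and the iteration diverges once the batch is used up.

\begin{remark}
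For $\mu=1$ and $h_i=h$, \eqref{eq:simple} places the threshold at $\eta h=(2+o(1))m/d$ as $\delta\to0$ and $m,d/m\to\infty$. The constant $2$ in Theorem~\ref{th:general} and in Theorem~\ref{th:physical}(1) is therefore optimal.
\end{remark}

\begin{remark}
Divergence for $\mu<1$ does not contradict the convergence theorem of \cite{WL}. That theorem assumes a bound on the fourth moment of $\Eloc$ that is uniform in $\theta$, which excludes \eqref{eq:model}.
\end{remark}

\section{Consequences for Momentum Control}\label{sec:control}

\subsection{The Largest Safe Momentum}

The quantity $\Lambda$ depends on the small eigenvalues of $S$, which are hard to estimate. It is therefore natural to ask which momenta are safe regardless of them.

\begin{theorem}\label{th:safe}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(1)] If $\eta\max_ih_i<2(1-\mu)$, then SPRING converges exponentially, for all $s_i>0$, $\lambda>0$ and $N_s\ge2$.
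\item[(2)] Let $\lambda>0$ and $2(1-\mu)<\eta h\le1$. For every sufficiently large $N_s$ there is an instance with $h_i=h$ and $S$ a multiple of the identity on which SPRING diverges exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

The proportionality between $\eta$ and $1-\mu$ in the step-size condition of \cite{WL} is thus unavoidable in the worst case. In this model the correct constant is set by the excitation energies and does not involve $\lambda$.

\subsection{A Divergence Counterexample for PRIME-SR}

PRIME-SR \cite{WL} chooses the momentum from the Gram matrices $T_k=O_k^\top O_k$. Let $\alpha_k=(\tr T_k)^2/\tr T_k^2$, let $V_k$ consist of the leading $\lceil\alpha_k\rceil$ orthonormal eigenvectors of $T_k$, and let $\beta_k=\|V_k^\top V_{k-1}\|_F$. For $k\ge1$ the method uses \eqref{eq:spring} with
\begin{equation}\label{eq:prime}
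\mu_k=1-\left(1-\sqrt{\frac{\beta_k}{\sqrt{\min\{\lceil\alpha_k\rceil,\lceil\alpha_{k-1}\rceil\}}}}\right)\left(1-\Bigl(\frac{\alpha_k}{\rank T_k}\Bigr)^{1/4}\right).
\end{equation}
This rule reads a flat sampled spectrum as a sign of safety. A flat sampled spectrum also arises when the number of relevant directions is much larger than $N_s$, which by Theorem~\ref{th:physical} is when $\mu=1$ is unstable.

\begin{theorem}\label{th:prime}
Let $m\ge m_0(1,1)$, $\lambda>0$ and $0<\eta h\le1$. Consider \eqref{eq:model} with $h_i=h$ and $s_i=\lambda m/d$. For all sufficiently large $d$, PRIME-SR with step-size $\eta$ diverges exponentially. With the norm constraint, it satisfies $\PP(\mathcal E_k\to0)=0$ for every $\theta_0\ne0$. On the same instance and with the same step-size, MinSR converges exponentially.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:prime}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

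At $\mu=1$, SPRING tries to follow imaginary-time evolution in all $d$ tangent directions while correcting fewer than $N_s$ of them per step. With independent batches this is possible only for steps of order $N_s/d$ times the average relaxation time. The decay factor stabilizes the method by slowing down the weakly sampled directions. For Gaussian wavefunctions we computed this effect exactly.

Several questions remain. For general wavefunctions we proved instability in expectation, whereas the almost sure statements and the sufficient conditions are proved only for \eqref{eq:model}. We assumed exact representability, independent sampling and a constant step-size, and we have not tested whether this mechanism accounts for the particular electronic-structure runs in \cite{WL}. It would be valuable to extend \eqref{eq:simple} to noncommuting $S$ and $H$, and to build an adaptive rule that estimates its trace from several batches.

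\appendix

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

With $z_k=(v_k,w_{k-1})$, the recursion \eqref{eq:linear} reads $z_{k+1}=M_kz_k$. The $M_k$ are independent copies of
\begin{equation}\label{eq:M}
M=\begin{pmatrix}I&\eta\mu I\\0&\mu I\end{pmatrix}-BR,\qquad B=\begin{pmatrix}\eta I\\I\end{pmatrix},
\end{equation}
where $R=(G_0,\ \mu P_0)=(\lambda I+S_0)^{-1}O_0\,(Q_0^\top,\ \mu O_0^\top)$ has rank at most $m$. The following lemma uses only the rank and the mean of $R$. Its two sides are compared through eigenvalues, which removes the unknown matrix $\Sigma$.

\begin{lemma}\label{lem:sum}
Let $R$ be any square-integrable random $d\times2d$ matrix of rank at most $m$, with mean $(\bar G,\ \mu\bar P)$ and $\bar G$ invertible. Define $M$ by \eqref{eq:M}. If $\E[M\Sigma M^\top]\preceq t\Sigma$ for some $\Sigma\succ0$ and $t\in[1,2]$, then
\[
\frac{d^2}m-d\le\frac2\eta\tr\bigl(\bar G^{-1}D_\mu\bigr)+C(t-1),
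\]
where $C$ depends only on $\bar M:=\E M$.
\end{lemma}

\begin{proof}
Direct multiplication gives
\[
I-\bar M=\begin{pmatrix}\eta\bar G&-\eta(I-D_\mu)\\\bar G&D_\mu\end{pmatrix},\qquad
F:=(I-\bar M)^{-1}=\begin{pmatrix}\eta^{-1}\bar G^{-1}D_\mu&\bar G^{-1}(I-D_\mu)\\-\eta^{-1}I&I\end{pmatrix}.
\]
In particular $FB=\binom{\bar G^{-1}}{0}$. Let $Y$ be $\bar G^{-1}$ times the first $d$ columns of $R$. Then $\E Y=I$, $\rank Y\le m$, and
\[
N:=F(M-\bar M)=\begin{pmatrix}I-Y&*\\0&0\end{pmatrix}.
\]
For a $2d\times2d$ matrix $U$, write $\widehat U=\Sigma^{-1/2}U\Sigma^{1/2}$.

\emph{Lower bound.} At most $m$ of the eigenvalues $y_i$ of $Y$ are nonzero. By Schur's inequality and the Cauchy--Schwarz inequality,
\[
\|\widehat N\|_F^2\ge\sum_{i=1}^d|1-y_i|^2\ge d-2\tr Y+\frac{(\tr Y)^2}m .
\]
Since $\E\tr Y=d$, Jensen's inequality gives $\E\|\widehat N\|_F^2\ge d^2/m-d$.

\emph{Upper bound.} Let $U=\E\widehat M$. The hypothesis is equivalent to
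\begin{equation}\label{eq:white}
\E\bigl[(\widehat M-U)(\widehat M-U)^\top\bigr]\preceq tI-UU^\top .
\end{equation}
Multiply by $\widehat F$ on the left and by $\widehat F^\top$ on the right, take traces, and use $\widehat FU=\widehat F-I$. This yields
\[
\E\|\widehat N\|_F^2\le t\|\widehat F\|_F^2-\|\widehat F-I\|_F^2=2\tr F-2d+(t-1)\|\widehat F\|_F^2 .
\]
Here $2\tr F-2d=2\eta^{-1}\tr(\bar G^{-1}D_\mu)$. Finally, \eqref{eq:white} implies $\|U\|\le\sqrt2$. The singular values of $I-U$ are therefore at most $3$, and their product is $|\det(I-\bar M)|$. Hence $\|\widehat F\|\le3^{2d-1}/|\det(I-\bar M)|$, independently of $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
We prove the block version, which includes the case $d'=d$. Let $\bar P',\bar G'$ be the leading blocks, let $\ell_0$ select the first $d'$ coordinates, and let $\ell=\diag(\ell_0,\ell_0)$. Block triangularity means that $\ell_0\bar P=\bar P'\ell_0$ and $\ell_0\bar G=\bar G'\ell_0$.

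Suppose that $\theta_*$ is not unstable. Take $v_0\sim\mathcal N(0,I_d)$, independent of the batches. By Lemma~\ref{lem:fatou} and $w_k=(v_{k+1}-v_k)/\eta$, the series
\[
\Sigma=\sum_{k\ge0}t^{-k}\,\E[z_kz_k^\top]
\]
converges for every $t\in(1,2]$. It satisfies $\E[M\Sigma M^\top]\preceq t\Sigma$.

The matrix $\Sigma'=\ell\Sigma\ell^\top$ is positive definite. Indeed, let $(y_1,y_2)$ lie in its kernel. The term $k=0$ gives $y_1=0$. The term $k=1$ then gives $y_2^\top\ell_0G_0=0$ almost surely, so $y_2^\top\bar G'=0$ and $y_2=0$.

Put $J=\Sigma\ell^\top(\Sigma')^{-1}$. Then $\ell J=I$ and $J\Sigma'J^\top\preceq\Sigma$, so $M'=\ell MJ$ satisfies $\E[M'\Sigma'M'^\top]\preceq t\Sigma'$. Moreover, $M'$ has the form \eqref{eq:M} in dimension $d'$ with $R'=\ell_0RJ$. This matrix has rank at most $m$ and mean $(\bar G',\ \mu\bar P')\ell J=(\bar G',\ \mu\bar P')$. In particular, $\E M'$ does not depend on $t$. Applying Lemma~\ref{lem:sum} and letting $t\downarrow1$ gives
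\[
\eta\,(d'-m)\le\frac{2m}{d'}\tr\bigl[(\bar G')^{-1}((1-\mu)I+\mu\bar P')\bigr],
\]
contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem~\ref{th:physical}}\label{app:physical}

Since $\Pi(\HH-\Egs)\phi_v=\phi_{Av}$, we can write
\[
Q^\top v=O^\top Av+f_v,\qquad\E f_v=0,\qquad\E[Of_v]=0,\qquad\|f_v\|\le\chi\|Av\|_S .
\]
Norms of functions are taken in $L^2(\pi_{\theta_*})$ in this appendix.

\medskip
\noindent\textbf{Cases (1) and (3).} If $\chi=0$, then $G_k=P_kA$. Hence $\bar G=\bar PA$ is invertible and $\tau_1=1/\bar h$, which proves (1).

If also $\bar P$ commutes with $A$, every eigenspace of $\bar P$ is invariant under $A$. Take as leading block the sum of the eigenspaces with eigenvalue $p\ge1-\mu$. On it, the eigenvalues of $\bar G^{-1}D_\mu$ have the form $(1-\mu+\mu p)/(ph_i)\le2/\gamma$. The block version of Theorem~\ref{th:general} proves (3).

\medskip
\noindent\textbf{Case (2).} We may assume that $\chi>0$. Put $\delta=1/(1+2\chi)$, so that $\|O\|^2\le\delta\lambda m$. For a centered function $f$ with batch array $f_0$, let $e(f)=O_0f_0-\E[Of]$. This vector has mean zero. The formula for the variance of a sample covariance gives
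\begin{equation}\label{eq:cov}
\E\|e(f)\|^2=\frac{\E[\|O\|^2f^2]}{N_s}+\frac{\|f\|^2\tr S-(N_s-2)\|\E[Of]\|^2}{N_s(N_s-1)}\le\delta\lambda\|f\|^2 .
\end{equation}
Let $\hat y=(\lambda I+S_0)^{-1}O_0f_0$, $y=(\lambda I+S)^{-1}\E[Of]$ and $\tilde f=f-O^\top y$. The vector $y$ minimizes $\|f-O^\top y\|^2+\lambda\|y\|^2$, so $\|\tilde f\|\le\|f\|$. Since $\E[O\tilde f]=\lambda y$, we have $\hat y-y=(\lambda I+S_0)^{-1}e(\tilde f)$. Using $(S_0-S)u=e(O^\top u)$ and $\E e(\tilde f)=0$, we obtain
\[
u^\top(\lambda I+S)(\E\hat y-y)=-\E\bigl[e(O^\top u)^\top(\lambda I+S_0)^{-1}e(\tilde f)\bigr].
\]
By \eqref{eq:cov}, the right side has absolute value at most $\delta\|u\|_S\|f\|$. With $U=S^{-1}(\lambda I+S)$, this means that
\[
\bigl\|U\,\E\hat y-S^{-1}\E[Of]\bigr\|_S\le\delta\|f\| .
\]
The choices $f=O^\top v$ and $f=f_v$ give, respectively,
\[
\|U\bar P-I\|_S\le\delta,\qquad\|U(\bar G-\bar PA)A^{-1}\|_S\le\chi\delta .
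\]
Thus $\bar P^{-1}\bar G=(I+W)A$ with $\|W\|_S\le\chi\delta/(1-\delta)=1/2$. In particular, $\bar G$ is invertible. As $A$ is self-adjoint and positive for the inner product defined by $S$,
\[
d\,\tau_1=\tr\bigl[A^{-1}(I+W)^{-1}\bigr]\le2\tr A^{-1}=2d/\bar h .
\]
Theorem~\ref{th:general} now proves (2). \qed

\section{Proof of Theorem~\ref{th:threshold}}\label{app:threshold}

\subsection{Mean Dynamics of One Coordinate}

\begin{lemma}\label{lem:mode}
Let $0<p<1$, $0<a=\eta h\le2$, $b=\mu(1-p)$ and $q=p(1-p)$. The scalar version of \eqref{eq:osc} with $P_k\equiv p$ is exponentially stable, and its residuals satisfy
\begin{equation}\label{eq:rec}
r_{k+2}=(1+b-ap)r_{k+1}-br_k .
\end{equation}
For the initial state $(\theta_0,\Delta_{-1})=(\eta,1)$,
\begin{gather}
\Psi:=\sum_{k\ge0}r_k^2=\frac{a(1+b)+2\mu(\mu+a)p}{p(1-b)(2+2b-ap)},\label{eq:Psi}\\
p^2+q^2\Psi=\frac1{1-b^2}\left[p^2+\frac{(1+\mu)^2ap(1-p)^2}{2+2b-ap}\right].\label{eq:identity}
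\end{gather}
If $a\le1$, then $q^2\Psi\le6$. If $a\le2(1-\mu)$, then $q\Psi\le1$, with strict inequality when $a<2(1-\mu)$.
\end{lemma}

\begin{proof}
The iteration matrix has trace $\varphi=1+b-ap$ and determinant $b$. This gives \eqref{eq:rec}, and stability follows from $0\le b<1$ and $|\varphi|<1+b$. For the stated initial state,
\[
\sum_kr_k\zeta^k=\frac{c_1+c_2\zeta}{1-\varphi\zeta+b\zeta^2},\qquad c_1=\mu+a,\quad c_2=-\mu .
\]
The standard variance formula for a second-order recursion gives
\[
\sum_kr_k^2=\frac{(c_1^2+c_2^2)(1+b)+2c_1c_2\varphi}{(1-b)((1+b)^2-\varphi^2)},
\]
which is \eqref{eq:Psi}. Using $1+b+\mu p=1+\mu$, we can rewrite it as
\[
p^2\Psi=\frac{\mu^2p^2}{1-b^2}+\frac{(1+\mu)^2ap}{(1-b^2)(2+2b-ap)},
\]
and \eqref{eq:identity} follows. For $a\le1$, the bound $q^2\Psi\le6$ follows from \eqref{eq:Psi}, since $p\le1-b$ and $2+2b-ap\ge1$.

Finally, put $t=1-p$. The inequality $q\Psi\le1$ is equivalent to $p^2+q^2\Psi\le p$, and by \eqref{eq:identity} to
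\[
(1-\mu^2t)\bigl(2-a+(2\mu+a)t\bigr)-(1+\mu)^2at\ge0 .
\]
The left side is concave in $t$. It equals $2-a$ at $t=0$ and $(1+\mu)^2(2(1-\mu)-a)$ at $t=1$. This proves the last assertion.
\end{proof}

\subsection{Estimates for the Sampled Projector}

Put $\sigma_i=s_i/\lambda$ and $D=\diag(\sigma_i)$. The sample covariance of $m+1$ Gaussian vectors is a Wishart matrix with $m$ degrees of freedom. Hence the $P_k$ are independent copies of
\[
P=I-(I+XX^\top)^{-1},\qquad X=m^{-1/2}D^{1/2}Z,
\]
where $Z\in\R^{d\times m}$ has independent standard normal entries. Changing the sign of a row of $Z$ shows that $\bar P=\diag(\bar p_i)$. For a fixed vector $r$, it also shows that
\begin{equation}\label{eq:noise}
n:=(P-\bar P)r\qquad\text{satisfies}\qquad\E n_i^2=\sum_j\Var(P_{ij})\,r_j^2 .
\end{equation}
Let $q_i=\bar p_i(1-\bar p_i)$, $\|r\|_q^2=\sum_iq_ir_i^2$ and $m_*=m-\sum_ip_i^2$. In the next lemma, all constants depend only on $K$.

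\begin{lemma}\label{lem:rmt}
Suppose that $\|D\|\le K$, $\tr D\le Km$, and $m$ is large in terms of $K$.
\begin{enumerate}
\item[(1)] $\bar p_i=p_i(1+\cO(m^{-1/2}))$, $1-p_i\ge1/(1+K)$, $q_i\asymp\sigma_i$, and $m_*\asymp m$.
\item[(2)] $\Var(P_{ij})=(1+\cO(m^{-1/2}))\,q_iq_j/m_*$ for $i\ne j$.
\item[(3)] $\E(y^\top n)^4\le Cm^{-2}\|y\|_q^4\|r\|_q^4$ for every fixed $y$. In particular, $\Var(P_{ii})\le Cq_i^2/m$.
\item[(4)] If $0\le\omega_i\le6$ and $N=(\sum_i\omega_in_i^2/q_i)^{1/2}$, then $\Var N\le Cm^{-1/2}(1+m^{-1}\sum_i\omega_i)\|r\|_q^2$.
\item[(5)] $\E\log_+^2\bigl(\|r\|_q/\|(I-P)r\|_q\bigr)\le C\log^2m$ for $r\ne0$.
\end{enumerate}
\end{lemma}

Parts (1) and (2) follow the usual leave-one-out method \cite{BS,DLLM}. We give the proof because the errors must be relative, uniformly over arbitrarily small $\sigma_i$. We use the Gaussian Poincar\'e inequality $\E|f-\E f|^j\le C_j\,\E\|\nabla f\|^j$ for $j=2,4$, whose constants do not depend on the dimension \cite{Pisier}.

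\begin{proof}
(1) Let $W=(I+X^\top X)^{-1}$ and $g_j=\E\tr W^j/m$. Since $\nabla_Z\tr W=-2m^{-1/2}D^{1/2}XW^2$, we have $\Var(\tr W)\le4K$. For a set $J$ of one or two indices, let $X_J$ consist of the corresponding rows of $X$, and define $W_{-J}$ as $W$ with these rows removed. By interlacing, the removal changes $\tr W$ and $\tr W^2$ by at most $2$. The Woodbury identity gives
\[
(I-P)_{JJ}=(I+\Xi)^{-1},\qquad\Xi:=X_JW_{-J}X_J^\top .
\]
Conditioning on $W_{-J}\preceq I$, we find
\begin{equation}\label{eq:Xi}
\E\bigl(\Xi_{ij}-\delta_{ij}\sigma_ig_1\bigr)^2\le C\sigma_i\sigma_j/m\qquad(i,j\in J).
\end{equation}
With $J=\{i\}$ this yields $\bar p_i=\sigma_ig_1/(1+\sigma_ig_1)+\cO(\sigma_im^{-1/2})$. As $\tr P+\tr W=m$,
\[
g_1+\frac1m\sum_i\frac{\sigma_ig_1}{1+\sigma_ig_1}=1+\cO(m^{-1/2}).
\]
The left side has derivative at least $1$ in $g_1$, and it equals $1$ at $g:=\lambda/\kappa$. Hence $g_1=g+\cO(m^{-1/2})$. The equation for $g$ also shows that $1/(1+K)\le g\le1$. Since $p_i=\sigma_ig/(1+\sigma_ig)$ and $m_*\ge m-\sum_ip_i=mg$, part (1) follows.

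(2) For $J=\{i,j\}$ we have $P_{ij}=\Xi_{ij}/\det(I+\Xi)$, and
\[
\E\Xi_{ij}^2=\frac{\sigma_i\sigma_j}m\bigl(g_2+\cO(m^{-1})\bigr),\qquad\E\Xi_{ij}^4\le\frac{C\sigma_i^2\sigma_j^2}{m^2}.
\]
The function $\det(I+\Xi)^{-2}$ is Lipschitz on positive semidefinite matrices. By \eqref{eq:Xi}, the Cauchy--Schwarz inequality and $\sigma_i(1-p_i)^2=p_i(1-p_i)/g$,
\[
\E P_{ij}^2=\frac{\sigma_i\sigma_j}m\Bigl(g_2(1-p_i)^2(1-p_j)^2+\cO(m^{-1/2})\Bigr)=\frac{q_iq_j}m\Bigl(\frac{g_2}{g^2}+\cO(m^{-1/2})\Bigr).
\]
To identify $g_2$, let $x_i^\top$ be the rows of $X$. Then
\[
\tr W-\tr W^2=\sum_ix_i^\top W^2x_i=\sum_i\frac{x_i^\top W_{-i}^2x_i}{(1+x_i^\top W_{-i}x_i)^2}.
\]
Taking expectations in the same way gives $g-g_2=\frac{g_2}{mg}\sum_ip_i(1-p_i)+\cO(m^{-1/2})$. Because $g+m^{-1}\sum_ip_i(1-p_i)=m_*/m$, we obtain $g_2/g^2=m/m_*+\cO(m^{-1/2})$.

(3) Differentiating the inverse gives
\[
\nabla_Z(y^\top Pr)=m^{-1/2}D^{1/2}(I-P)(yr^\top+ry^\top)(I-P)X .
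\]
We have $X^\top(I-P)=WX^\top$ and $\|Py\|=\|XWX^\top y\|\le\|X^\top y\|$. With $[y]:=\|D^{1/2}y\|+\|X^\top y\|$, it follows that
\begin{equation}\label{eq:grad}
\|\nabla_Z(y^\top Pr)\|_F\le Cm^{-1/2}[y]\,[r].
\end{equation}
The variable $\|X^\top y\|^2$ has the law of $\|D^{1/2}y\|^2\chi_m^2/m$, so $\E[y]^8\le C\|y\|_q^8$. Now apply the Poincar\'e inequality with $j=4$.

(4) We have $N=\sup_yy^\top n$, where $y_i=(\omega_i/q_i)^{1/2}e_i$ and $e$ ranges over unit vectors. For these $y$, $[y]\le C+m^{-1/2}\|Z^\top U^{1/2}\|$ with $U=\diag(\omega_i\sigma_i/q_i)$. Furthermore,
\[
\E\|Z^\top U^{1/2}\|^4\le\E\tr\bigl[(Z^\top UZ)^2\bigr]=m(\tr U)^2+m(m+1)\tr U^2 .
\]
Hence $\E\sup_y[y]^4\le Cm(1+m^{-1}\sum_i\omega_i)^2$. The claim follows from \eqref{eq:grad}, the Poincar\'e inequality with $j=2$, and the Cauchy--Schwarz inequality.

(5) Let $e=D^{1/2}r/\|D^{1/2}r\|$, and write $Z^\top e=\sqrt m\,t\,e'$ with $t>0$ and $\|e'\|=1$. Then
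\[
X=X_0+t\,D^{1/2}e\,e'^\top,\qquad X_0^\top r=0,
\]
and $mt^2\sim\chi_m^2$ is independent of $(X_0,e')$. Condition on $(X_0,e')$. The matrix $I-P$ is the upper left block of the inverse of
\[
\mathcal X(t)=\begin{pmatrix}I&X\\-X^\top&I\end{pmatrix}.
\]
Here $\|\mathcal X(0)^{-1}\|\le1$, and $\mathcal X(t)-\mathcal X(0)$ is $t$ times a fixed matrix of rank two and norm at most $\sqrt K$. By Cramer's rule,
\[
\frac{r^\top D(I-P)r}{r^\top Dr}=\frac{f(t)}{\det\mathcal X(t)/\det\mathcal X(0)},
\]
where $f$ is a polynomial of degree at most two with $f(0)=1$. The denominator lies in $(0,(1+\sqrt Kt)^2]$. Factor $f(t)=(1-\zeta_1t)(1-\zeta_2t)$ with $\zeta_1,\zeta_2\in\mathbb C$. Then
\[
\frac{\|D^{1/2}(I-P)r\|}{\|D^{1/2}r\|}\ge\frac{|1-\zeta_1t|\,|1-\zeta_2t|}{(1+\sqrt Kt)^2}.
\]
For $\delta\le1/2$, the event $|1-\zeta_jt|\le\delta$ confines $\log t$ to an interval of length $\cO(\delta)$. By Stirling's formula, the density of $\log t$ is $\cO(\sqrt m)$. The event therefore has probability $\cO(\delta\sqrt m)$, and integration gives $\E\log_-^2|1-\zeta_jt|\le C\log^2m$. Since $\E t^2=1$ and $q_i\asymp\sigma_i$, this proves (5).
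\end{proof}

\subsection{Convergence below the Threshold}\label{app:below}

Write \eqref{eq:osc} as $z_{k+1}=M_kz_k$ with $z_k=(\theta_k,\Delta_{k-1})$. For $z=(\theta,\Delta)$, let $r=r(z)=\mu\Delta+A\theta$. With $B$ from \eqref{eq:M} and $n$ from \eqref{eq:noise},
\[
Mz=\bar Mz-Bn .
\]
By Lemma~\ref{lem:mode}, $\bar M$ has spectral radius less than one. Define the positive semidefinite quadratic form
\[
V(z)=\sum_{k\ge0}\|r(\bar M^kz)\|_q^2 .
\]
It is a sum of forms $V_i$, one for each coordinate. Let $\Psi_i(p)$ denote \eqref{eq:Psi} with $a=a_i$, and let $\omega_i=q_i^2\Psi_i(\bar p_i)\le6$. Then
\begin{equation}\label{eq:V}
V(\bar Mz)=V(z)-\|r\|_q^2,\qquad V(Bn)=\sum_i\omega_in_i^2/q_i .
\end{equation}
Put $\Gamma=m_*^{-1}\sum_ip_i^2(1-p_i)^2\Psi_i(p_i)$. By \eqref{eq:identity},
\[
\Gamma-1=(\Lambda-1)\,m/m_* .
\]
Thus $\Gamma\le1-\epsilon$ in case (1) of the theorem, and $\Gamma\ge1+\epsilon$ in case (2). Replacing $p_i$ by $\bar p_i$ changes $1-p_i$, and each factor in \eqref{eq:Psi}, by a relative amount $\cO(m^{-1/2})$. For $1-b=1-\mu+\mu p$ this is uniform in $\mu$. Hence \eqref{eq:noise} and Lemma~\ref{lem:rmt}(1)--(3) give
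\begin{equation}\label{eq:gain}
\E V(Bn)=\Bigl(\Gamma+\cO\bigl((1+\Gamma)m^{-1/2}\bigr)\Bigr)\|r\|_q^2 .
\end{equation}

In case (1), for large $m$, we obtain $\E V(Mz)\le V(z)-\frac\epsilon2\|r\|_q^2$. Therefore $\sum_k\E\|r_k\|^2<\infty$ for every $z_0\in\R^{2d}$. Since $z_{k+1}=\bar Mz_k-Bn_k$, with $\bar M$ stable and $\|n_k\|\le\|r_k\|$, also $\sum_k\E\|z_k\|^2<\infty$. The linear map $\Sigma\mapsto\E[M\Sigma M^\top]$ on symmetric matrices thus has spectral radius less than one. This is exponential convergence in expectation. The Borel--Cantelli lemma gives the almost sure statement.

\subsection{Divergence above the Threshold}

Assume that $\Lambda\ge1+\epsilon$. Constants may now depend on $K$ and $\epsilon$. First note that $\mu>1/2$. Otherwise $a_i\le2(1-\mu)$ for all $i$, and Lemma~\ref{lem:mode} would give $\Lambda\le m^{-1}\sum_ip_i<1$.

\begin{lemma}\label{lem:log}
For $V(z)>0$, put $u(z)=\|r(z)\|_q^2/V(z)\in[0,1]$ and $\rho=V(Mz)/V(z)$. If $m\ge m_0(K,\epsilon)$, then
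\[
\E\log\rho\ge\frac{\epsilon}{16}\,u(z),\qquad\sup_{z:\,V(z)>0}\E\log^2\rho<\infty .
\]
\end{lemma}

\begin{proof}
If $u=0$, then $n=0$ and $\rho=1$. Assume that $u>0$, and scale $z$ so that $V(z)=1$. By \eqref{eq:V},
\[
\rho=1-u+Y+V(Bn),\qquad Y=-2y^\top n,
\]
where $y_i$ is the bilinear form of $V$ evaluated at $\bar Mz$ and the $i$th column of $B$. The Cauchy--Schwarz inequality for $V_i$ gives $q_iy_i^2\le\omega_iV_i(\bar Mz)$, so $\|y\|_q^2\le6$. By Lemma~\ref{lem:rmt}(3),
\[
\E Y=0,\qquad\E Y^2\le Cu/m,\qquad\E Y^4\le Cu^2/m^2 .
\]
Let $\mathcal G$ be the event $V(Bn)\ge(1+\epsilon/4)u$. By \eqref{eq:gain} and Lemma~\ref{lem:rmt}(4), the variable $V(Bn)^{1/2}$ has second moment $(1+\cO(m^{-1/2}))\Gamma u$ and variance $\cO(m^{-1/2}\Gamma u)$. Since $\Gamma\ge1+\epsilon$, Chebyshev's inequality gives $\PP(\mathcal G^c)\le Cm^{-1/2}$.

Let $\xi=\epsilon/4$ on $\mathcal G$ and $\xi=-1$ otherwise, and put $U=Y+u\xi$. Then $\rho\ge1+U$. The event $\mathcal B=\{U<-1/2\}$ requires either $Y<-1/4$, or both $u>1/4$ and $\mathcal G^c$. Hence
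\begin{equation}\label{eq:bad}
\PP(\mathcal B)\le Cu^2m^{-1/2}.
\end{equation}
Outside $\mathcal B$ we have $\log\rho\ge U-U^2$, and on $\mathcal B$ we have $U-U^2<0$. Therefore
\begin{equation}\label{eq:good}
\E[\log\rho;\mathcal B^c]\ge\E[U-U^2]\ge u\,\E\xi-2\E Y^2-2u^2\E\xi^2\ge u\bigl(\epsilon/8-Cm^{-1/2}\bigr).
\end{equation}

It remains to exclude very deep contractions on $\mathcal B$. Let $z'=Mz=(\theta',\Delta')$, $r'=r(z')$ and $r''=r(\bar Mz')$. From \eqref{eq:osc},
\[
((I-P)r)_i=r_i'+(1-\mu-a_i)\Delta_i',\qquad
r_i''=\bigl(1-(\mu+a_i)\bar p_i\bigr)r_i'-\mu(1-\mu-a_i)\Delta_i' .
\]
Eliminating $\Delta_i'$ gives
\[
\mu\,((I-P)r)_i=\bigl(1+\mu-(\mu+a_i)\bar p_i\bigr)r_i'-r_i'' .
\]
As $\mu>1/2$, it follows that $\|(I-P)r\|_q\le6V(z')^{1/2}$, and so
\begin{equation}\label{eq:deep}
\log_-\rho\le\log36+\log\frac1u+2\log_+\frac{\|r\|_q}{\|(I-P)r\|_q}.
\end{equation}
By \eqref{eq:bad}, \eqref{eq:deep} and Lemma~\ref{lem:rmt}(5),
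\[
\E[\log_-\rho;\mathcal B]\le\PP(\mathcal B)\Bigl(C+\log\frac1u\Bigr)+C\,\PP(\mathcal B)^{1/2}\log m\le Cu\,m^{-1/4}\log m .
\]
Together with \eqref{eq:good}, this proves the first claim. The same three estimates, with $\rho\ge1/2$ outside $\mathcal B$, bound $\E\log_-^2\rho$ uniformly in $z$. Finally, $\E\rho\le C(1+\Gamma)$ bounds $\E\log_+^2\rho$.
\end{proof}

If $\theta_0\ne0$, then $V(z_0)\ge\|A\theta_0\|_q^2>0$. By Lemma~\ref{lem:log}, $V(z_k)>0$ for all $k$ almost surely. The strong law for martingale differences of bounded variance gives
\begin{equation}\label{eq:slln}
\liminf_{k\to\infty}\frac1k\log V(z_k)\ge\frac\epsilon{16}\,\liminf_{k\to\infty}\frac1k\sum_{j<k}u(z_j)\qquad\text{almost surely.}
\end{equation}
By \eqref{eq:rec}, $V(z)$ is a quadratic form in $r(z)$ and $r(\bar Mz)$. Also $r(\bar Mz)=r(Mz)+(\mu I+\eta A)n$ and $\|n\|\le\|r(z)\|$. Hence there is a deterministic $C_1\ge1$, depending on the instance, such that
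\[
V(z)\le C_1\bigl(\|r(z)\|_q^2+\|r(Mz)\|_q^2\bigr),\qquad V(Mz)\le C_1V(z).
\]
Thus $u(z_j)+u(z_{j+1})\ge C_1^{-2}$, and the right side of \eqref{eq:slln} is positive. Since $\Delta_k=(\theta_{k+1}-\theta_k)/\eta$, the value $V(z_{k+1})$ is at most a constant multiple of $\mathcal E_k+\mathcal E_{k+1}$. This completes the proof of Theorem~\ref{th:threshold}. \qed

\section{Proof of Theorem~\ref{th:safe}}\label{app:safe}

(1) We use the notation of Appendix~\ref{app:threshold}, but not Lemma~\ref{lem:rmt}. Let
\[
\widetilde V(z)=\sum_{k\ge0}\sum_i\frac{r_i(\bar M^kz)^2}{\Psi_i(\bar p_i)},
\]
where $r_i(\cdot)$ is the $i$th coordinate of the residual. Then $\widetilde V(Bn)=\|n\|^2$. Since $P^2\preceq P$, we have $\E\|n\|^2\le r^\top(\bar P-\bar P^2)r=\|r\|_q^2$. Consequently,
\[
\E\widetilde V(Mz)\le\widetilde V(z)-\sum_i\Bigl(\frac1{\Psi_i(\bar p_i)}-q_i\Bigr)r_i(z)^2 .
\]
All coefficients in the sum are positive by Lemma~\ref{lem:mode}. Hence the residuals are square summable in expectation, and we conclude as in Appendix~\ref{app:below}.

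(2) Choose $K\ge1$ with $\frac K{K+1}\eta h>2(1-\mu)$. Take $d=jm$ and $s_i=K\lambda/j$ with $j\ge1$. The bounds on $S$ in Theorem~\ref{th:threshold} hold, and $\kappa$, $p_i$ and $\Lambda$ depend on $j$ but not on $m$. As $j\to\infty$, we have $\kappa\to(K+1)\lambda$ and $jp_i\to K/(K+1)$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:flat}
\Lambda\to\frac K{K+1}\cdot\frac{\eta h}{2(1-\mu)}>1\quad\text{if }\mu<1,\qquad\Lambda\to\infty\quad\text{if }\mu=1 .
\end{equation}
Fix an integer $j$ with $\Lambda>1$ and apply Theorem~\ref{th:threshold}(2). \qed

\section{Proof of Theorem~\ref{th:prime}}\label{app:prime}

MinSR converges by Theorem~\ref{th:safe}(1). In the rest of the proof, the positive constants $c$ and $C$ may depend on $m,\lambda,\eta,h$, but not on $d$.

\medskip
\noindent\textbf{The rule selects $\mu_k=1$.} The matrices $T_k$ are independent and identically distributed. For $d\ge m$, their range is almost surely the hyperplane $\mathbf 1^\perp\subset\R^{N_s}$. Their nonzero eigenvalues have the law of those of $\lambda Z^\top Z/d$. By Chernoff's bound, $Z^\top Z/d$ lies outside a fixed neighborhood of $I_m$ with probability at most $Ce^{-cd}$. Hence the event
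\[
\mathcal B_k=\bigl\{\min\{\alpha_k,\alpha_{k-1}\}\le m-1\bigr\}
\]
has probability at most $Ce^{-cd}$. Outside $\mathcal B_k$, both sets of leading eigenvectors span $\mathbf 1^\perp$. Then $\beta_k=\sqrt m$, and \eqref{eq:prime} gives $\mu_k=1$. In all cases $m^{-1/4}\le\mu_k\le1$. The value of $\mu_0$ is irrelevant, and we set it to $1$.

\medskip
\noindent\textbf{Comparison with $\mu=1$.} Define $M_k$, $r$, $V$ and $u$ as in Appendix~\ref{app:threshold} with $\mu=1$. By \eqref{eq:flat}, $\Lambda\ge2$ for large $d$, so Lemma~\ref{lem:log} applies with $K=\epsilon=1$. Here $q_i\asymp1/d$. With $a=\eta h$, we have
\begin{equation}\label{eq:observe}
r(Mz)=\bigl(I-(1+a)P\bigr)r(z)+a\Delta,
\end{equation}
and the same identity holds for $\bar M$ and $\bar P$. The latter shows that $V(z)\ge c\|z\|^2/d$. In each coordinate, the bounded vectors $B$ and $\bar MB$ form a basis of $\R^2$ with determinant $-\eta$, and $V_i\le6/q_i$ at both. Hence $V(z)\le Cd\|z\|^2$. These bounds and \eqref{eq:observe} imply
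\begin{equation}\label{eq:uu}
u(z)+u(Mz)\ge c/d^2 .
\end{equation}

Let $z_{k+1}=M_k'z_k$ be the PRIME-SR step without the norm constraint. It is inverted by
\[
\theta_k=\theta_{k+1}-\eta\Delta_k,\qquad\Delta_{k-1}=\mu_k^{-1}(I+S_k/\lambda)(\Delta_k+hP_k\theta_k).
\]
Thus $\|(M_k')^{-1}\|\le C(1+\|T_k\|)$. Also $\|M_k\|\le C$, and $M_k'=M_k$ outside $\mathcal B_k$. It follows that
\[
\log\frac{V(z_{k+1})}{V(z_k)}\ge\log\frac{V(M_kz_k)}{V(z_k)}-\mathbf 1_{\mathcal B_k}\bigl(C\log d+2\log(1+\|T_k\|)\bigr).
\]
The subtracted terms form a stationary one-dependent sequence. By the Cauchy--Schwarz inequality, their mean is at most $Ce^{-cd}$. To the first terms we apply Lemma~\ref{lem:log} and the martingale strong law, and we use \eqref{eq:uu} at the steps outside $\mathcal B_k$. For large $d$ we obtain, almost surely,
\[
\liminf_{k\to\infty}\frac1k\log V(z_k)\ge\frac c{d^2}-Ce^{-cd}>0 .
\]
This is exponential divergence. The argument applies from any starting time and any nonzero state.

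\medskip
\noindent\textbf{The norm constraint.} A constrained step cannot map a nonzero state to zero. Indeed, $z_{k+1}=0$ forces $\Delta_k=0$, then $\theta_k=0$, and then $\Delta_{k-1}=0$. If $\mathcal E_k\to0$, the steps tend to zero, so the constraint is inactive from some time $k_0$ on. The trajectory then coincides with the unconstrained one started from $z_{k_0}\ne0$. For each fixed $k_0$, that trajectory diverges almost surely. A union bound over $k_0$ gives $\PP(\mathcal E_k\to0)=0$. \qed

\end{document}
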